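# The Solution Sets of Column-Sufficient Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The solution set of a complementarity problem or box-constrained variational inequality with a continuous column-sufficient function need not be convex. It is proved that any two solutions are joined by a path of solutions along which every coordinate is monotone, and that the solution set, if nonempty, is a retract of $\mathbb R^n$. For $n=2$, the path property characterizes the solution sets among the nonempty closed subsets of the box. With $n$ unrestricted, the nonempty bounded solution sets of piecewise affine column-sufficient complementarity problems are, up to PL homeomorphism, exactly the collapsible polyhedra. For continuous $P_*(\kappa)$-functions, a retraction with Lipschitz constant $(1+2\kappa)/\sqrt{1+4\kappa}$ and a bound on the failure of convexity are obtained. Both constants are the best that do not depend on $n$.

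**Keywords**—Complementarity, Column sufficiency, Solution sets, $P_*(\kappa)$-functions, Collapsible polyhedra.

## 1. MAIN RESULTS

Let $\Omega=I_1\times\dots\times I_n$ be a box, that is, a product of nonempty closed intervals, bounded or not. Throughout, $F:\Omega\to\mathbb R^n$ is continuous. The box-constrained variational inequality problem (BVIP) asks for the points $x\in\Omega$ that satisfy

$$F_i(x)(t-x_i)\ge0,\qquad\text{for all } t\in I_i,\quad i=1,\dots,n. \tag{1}$$

They form a closed set $S(F,\Omega)$. The case $\Omega=\mathbb R^n_+$ is the nonlinear complementarity problem (NCP). We write $p_i(x,y)=(x_i-y_i)(F_i(x)-F_i(y))$, and call $F$ *column-sufficient* if, for all $x,y\in\Omega$,

$$p_i(x,y)\le0\ \text{ for all } i\quad\Longrightarrow\quad p_i(x,y)=0\ \text{ for all } i. \tag{2}$$

Andreani and Martínez [1] used (2) to replace the NCP by a BVIP on a cube, where the Fischer-Burmeister reformulation of [2] has bounded level sets below a critical value. For $F(x)=Mx+q$ on $\mathbb R^n_+$, condition (2) says that $M$ is a column-sufficient matrix. Cottle, Pang and Venkateswaran [3] proved that these are exactly the matrices for which the solution set is convex for every $q$. Solution sets of monotone problems are convex too [4].

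For nonlinear functions, (2) does not give convexity. The function $F(x)=(x_1x_2,\,x_1x_2)$ satisfies (2) on $\mathbb R^2_+$, because $x_1x_2$ can increase only if one of the variables does. The solutions of its NCP form the two half-axes. We ask what takes the place of convexity.

The best earlier information known to us comes from the larger class of $P_0$-functions, for which a bounded solution set is connected (Facchinei [5], Gowda and Sznajder [6]). Much more can be obtained by applying the truncation argument of [1] to all the boxes contained in $\Omega$. We need two lemmas. The first is known [4–6], and we include its proof for later use.

**LEMMA 1.** *Let $F$ be column-sufficient, let $B\subset\Omega$ be a compact box, and let $\lambda>0$. For each $c\in\mathbb R^n$, the BVIP on $B$ defined by $F(x)+\lambda(x-c)$ has a unique solution $R_{B,\lambda}(c)$. The map $R_{B,\lambda}$ is continuous and fixes every point of $S(F,B)$. The set $S(F,B)$ is nonempty and connected.*

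**PROOF.** All these problems have solutions, by Brouwer's theorem. Let $x,y$ be solutions for $c,c'$, and put $u=x-y$, $h=c-c'$. Adding the corresponding inequalities (1) gives

$$p_i(x,y)\le\lambda u_i(h_i-u_i),\qquad i=1,\dots,n. \tag{3}$$

If $h=0$, then (2) gives $u=0$. So $R_{B,\lambda}$ is well defined and fixes $S(F,B)$. It is continuous because its graph is closed and $B$ is compact.

The connected set $R_{B,\lambda}(B)$ contains $S(F,B)$. By compactness, it lies in any given neighborhood of $S(F,B)$ when $\lambda$ is small. Hence $S(F,B)$ cannot be split into two disjoint nonempty compact sets. ∎

The second lemma adapts the proof of Theorem 2 of [1]. For a compact box $B\subset\Omega$ and $\varepsilon>0$, put $B_\varepsilon=(B+[-\varepsilon,\varepsilon]^n)\cap\Omega$.

**LEMMA 2.** *If $v\in S(F,B_\varepsilon)$ and $v\notin S(F,\Omega)$, there is $w\ne0$ such that, for every $i$,*

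$$p_i(v,z)\le w_i(z_i-v_i),\qquad\text{for all } z\in S(F,\Omega), \tag{4}$$

$$w_i(x_i-v_i)\le-\varepsilon|w_i|,\qquad\text{for all } x\in B. \tag{5}$$

*Consequently, if $F$ is column-sufficient and $B$ meets $S(F,\Omega)$, then $S(F,B_\varepsilon)=S(F,\Omega)\cap B_\varepsilon$.*

**PROOF.** Put $w_i=0$ if $v$ satisfies the $i$th condition in (1), and $w_i=-F_i(v)$ otherwise. Then $w\neq0$. For $z\in S(F,\Omega)$ we have

$$(F_i(v)+w_i)(z_i-v_i)\ge0\qquad\text{and}\qquad F_i(z)(v_i-z_i)\ge0,$$

and the sum of these inequalities is (4).

If $w_i>0$, then $v_i$ is the right endpoint of the $i$th side of $B_\varepsilon$, but not of $I_i$. So it exceeds the right endpoint of the $i$th side of $B$ by $\varepsilon$, which gives (5). The case $w_i<0$ is symmetric.

For $z\in B\cap S(F,\Omega)$, (4) and (5) contradict (2). This proves one inclusion in the last assertion, and the other is immediate. ∎

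A path in $\mathbb R^n$ is *monotone* if each of its coordinates is nondecreasing or nonincreasing. A set is *monotone path-connected* if it contains such a path between any two of its points.

**THEOREM 1.** *Assume that $F$ is column-sufficient and that $Z=S(F,\Omega)$ is nonempty. Then $Z$ is monotone path-connected. Moreover, $Z$ and each of its nonempty intersections with a box are retracts of $\mathbb R^n$, and hence are contractible and locally contractible.*

**PROOF.** Let $x,y\in Z$ and let $B$ be the smallest box that contains them. By Lemmas 1 and 2, the compact sets $Z\cap B_\varepsilon$ are connected. They decrease to $Z\cap B$ as $\varepsilon\downarrow0$, so $Z\cap B$ is connected. Since $\|x-z\|_1+\|z-y\|_1=\|x-y\|_1$ on $B$, there is $z\in Z$ with

$$\|x-z\|_1=\|z-y\|_1=\tfrac12\|x-y\|_1 .$$

We now follow Menger's classical argument. Repeated halving defines $\gamma(t)\in Z$ for dyadic $t\in[0,1]$, with $\gamma(0)=x$, $\gamma(1)=y$ and

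$$\|\gamma(s)-\gamma(t)\|_1\le|s-t|\,\|x-y\|_1 .$$

As $Z$ is closed, $\gamma$ extends to a path in $Z$. The total variations of its coordinates add up to at most $\sum_i|x_i-y_i|$, so every coordinate is monotone.

The rest of the proof uses only that $Z$ is nonempty, closed and monotone path-connected. It therefore applies also to the nonempty intersections of $Z$ with boxes.

For $\delta\in(0,\infty)^n$, let $U(\delta)=Z+\prod_j(-\delta_j,\delta_j)$. Fix $i$, and obtain $\delta'$ from $\delta$ by halving $\delta_i$. For $x\in U(\delta)$, the existence of monotone paths shows that

$$\{z_i\mid z\in Z,\ |z_j-x_j|<\delta_j\text{ for all } j\ne i\}$$

is an interval. Hence

$$A(x)=\{s\in(-\delta_i,\delta_i)\mid x+se_i\in U(\delta')\}$$

is a nonempty interval. The sets $V_s=\{x\in U(\delta)\mid s\in A(x)\}$ are open and cover $U(\delta)$, and $V_0=U(\delta')$.

Given a closed set $E\subset U(\delta')$, take a locally finite partition of unity $\{\chi_s\}$ on $U(\delta)$ subordinate to the cover formed by $V_0$ and the sets $V_s\setminus E$, $s\ne0$. The continuous map

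$$x\mapsto x+\sum_s\chi_s(x)\,s\,e_i$$

sends $U(\delta)$ into $U(\delta')$ and fixes $E$. It changes only $x_i$, by less than $\delta_i$.

For $k\in\mathbb Z$, let $U_k=U(2^k,\dots,2^k)$. Applying this construction once for each coordinate, we obtain a continuous map $h_k:U_k\to U_{k-1}$ that fixes the closure of $U_{k-2}$ and satisfies $\|h_k(x)-x\|_\infty\le2^k$. As $j\to-\infty$, the maps $h_j\circ\dots\circ h_{k-1}\circ h_k$ converge uniformly to a retraction $r_k:U_k\to Z$. Since $r_k=r_{k-1}$ on $U_{k-2}$, the sequence $r_k$ is eventually constant on each $U_m$ as $k\to\infty$. Its limit is a retraction of $\mathbb R^n$ onto $Z$. ∎

**REMARKS.** Closed monotone path-connected sets are familiar in other subjects. They are the suns of the maximum norm in approximation theory [7], where their topological triviality is known [8,9], and they are closely related to lopsided sets of sign vectors [10]. The new content of Theorem 1 is that (2) places the solution set in this class.

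The margin $\varepsilon$ in Lemma 2 is needed. The NCP for the monotone function $F(x)=(1-x_2,\,x_1-1)$ has the solution $(1,1)$, yet $(0,1)$ solves the BVIP on $[0,1]^2$ and does not solve the NCP. Accordingly, the solution assumed in Theorem 2 of [1] should have all its coordinates smaller than the side of the cube.

### Counterexample

Theorem 1 fails for $P_0$-functions, even when the solution set is compact. Let $\Omega=[0,1]^2$ and

$$F(x)=\big(x_2^3\sin(1/x_2),\ 0\big),\qquad F(x_1,0)=0 .$$

This is a $C^1$ function. It is a $P_0$-function, because $p_2\equiv0$ and $p_1(x,y)=0$ whenever $x_2=y_2$. There are solutions for every value of $x_2$, and at the levels $x_2=1/(\pi/2+k\pi)$ they have $x_1=0$ and $x_1=1$ alternately. On a path of solutions from $x_2=0$ to $x_2=1$, the first times at which these levels are reached would form a convergent sequence along which $x_1$ has no limit. So the solution set is not path-connected.

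### A converse

The *median* of three points of $\mathbb R^n$ is taken coordinate by coordinate. A set is *median-closed* if it contains the median of any three of its points.

**THEOREM 2.** *Let $Z\subset\Omega$ be nonempty, closed, connected and median-closed. Then $Z=S(F,\Omega)$ for a function $F$ that is column-sufficient on all of $\mathbb R^n$. One can take $F$ of class $C^\infty$. If $Z$ is a compact polyhedron, one can instead take $F$ piecewise affine.*

**PROOF.** Let $\tau$ range over the vectors of $\{-1,0,1\}^n$ with one or two nonzero entries, and define

$$g_\tau(x)=\inf_{z\in Z}\ \max_i\,[\tau_i(x_i-z_i)]_+,\qquad F(x)=\sum_\tau g_\tau(x)\,\tau .$$

These functions are Lipschitz and vanish on $Z$, so $Z\subset S(F,\Omega)$.

Given $x,y$, let $s$ be the sign vector of $x-y$. If $g_\tau(x)>g_\tau(y)$, then $\tau_is_i=1$ for some $i$. Since $\tau$ has at most one other nonzero entry, $\langle\tau,s\rangle\ge0$. Exchanging $x$ and $y$, we see that in all cases

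$$(g_\tau(x)-g_\tau(y))\langle\tau,s\rangle\ge0 . \tag{6}$$

Thus $\sum_is_i(F_i(x)-F_i(y))\ge0$. The $i$th term has the sign of $p_i(x,y)$, so (2) holds.

Let $x\in S(F,\Omega)$. For $z\in Z$ and $s=\operatorname{sign}(x-z)$, (1) gives $\langle F(x),s\rangle\le0$. By (6) with $y=z$,

$$g_\tau(x)\,\langle\tau,\operatorname{sign}(x-z)\rangle=0,\qquad\text{for all }\tau\text{ and all } z\in Z. \tag{7}$$

If $\tau=\pm e_i$ and $g_\tau(x)>0$, the inner product in (7) equals $1$. Hence $g_{\pm e_i}(x)=0$ for all $i$.

Suppose that $t=g_\tau(x)>0$, where $\tau$ has nonzero entries $\tau_i$ and $\tau_j$. Each $z\in Z$ satisfies one of the inequalities

$$\tau_i(x_i-z_i)\ge t,\qquad \tau_j(x_j-z_j)\ge t,$$

and by (7) it does not satisfy both. As $Z$ is connected, one of them holds on all of $Z$. This contradicts $g_{\pm e_i}(x)=g_{\pm e_j}(x)=0$. Therefore $g_\tau(x)=0$ for every $\tau$.

Fix $\varepsilon>0$ and consider the $2n$ conditions $\pm(x_i-z_i)\le\varepsilon$ on a point $z\in Z$. Any two of them can be met simultaneously. For different indices this follows from $g_\tau(x)=0$. For equal indices it follows from $g_{\pm e_i}(x)=0$ and connectedness.

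We now use the standard Helly argument for medians. Assume that any $m\ge2$ of the conditions can be met, and take $m+1$ of them. Choose three points of $Z$ that meet all of these except possibly the first, the second and the third, respectively. Each condition holds at two of the three points, and hence at their median. By induction, some $z\in Z$ has $\|x-z\|_\infty\le\varepsilon$. Since $\varepsilon$ is arbitrary, $x\in Z$.

If $Z$ is a finite union of polytopes, each $g_\tau$ is the minimum of finitely many value functions of linear programs. So $F$ is piecewise affine.

To obtain a smooth $F$, replace $g_\tau(x)$ in its definition by

$$\int g_\tau(x_1-\tau_1y_1,\dots,x_n-\tau_ny_n)\,\eta(y)\,dy,$$

where $\eta\in C^\infty(\mathbb R^n)$ is positive on $(0,1)^n$ and zero elsewhere. The new function is smooth, and it has the same monotonicity in each variable and the same zeros as $g_\tau$. Hence (6) holds for the new functions, (7) still follows, and the rest of the proof is unchanged. ∎

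**COROLLARY.** *Let $n=2$. A nonempty closed set $Z\subset\Omega$ equals $S(F,\Omega)$ for some column-sufficient $F$ if and only if it is monotone path-connected.*

**PROOF.** By Theorems 1 and 2, it is enough to show that a monotone path-connected set $Z\subset\mathbb R^2$ is median-closed. Let $m$ be the median of $a,b,c\in Z$, where $a_1\le b_1\le c_1$. If $b_2=m_2$, then $m=b$. Otherwise we may suppose that $b_2>m_2$, so that $a_2,c_2\le m_2$. A monotone path in $Z$ from $a$ to $c$ contains a point $z$ with $z_1=b_1$ and $z_2\le m_2$. A monotone path from $z$ to $b$ is a vertical segment, and it contains $m$. ∎

## 2. APPLICATION TO THE NCP

For an affine column-sufficient NCP, a nonempty bounded solution set is a convex polytope. We now determine which shapes occur when $F$ is piecewise affine, with finitely many pieces.

An *elementary collapse* of a finite complex of convex cells removes a cell together with a facet of it that is a proper face of no other cell. A compact polyhedron is *collapsible* if some triangulation of it can be reduced to a vertex by such steps. We use the following published facts.

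**(A)** Collapsibility is invariant under piecewise linear (PL) homeomorphisms. If a complex of convex cells collapses to a vertex, its underlying polyhedron is collapsible. Every triangulation of a collapsible polyhedron has a simplicial subdivision that collapses to a vertex. See [11, Chapter II].

**(B)** Every collapsible polyhedron is PL homeomorphic to the cube complex of a finite median graph (Mai and Tang [12], van de Vel [13]), that is, to a finite CAT(0) cube complex [14]. Such a complex can be realized as the subset of a cube $[0,1]^n$ defined by finitely many conditions of the forms "$x_i\le0$ or $x_j\le0$" and "$x_i\ge1$ or $x_j\le0$" [15].

**THEOREM 3.** *For a nonempty compact polyhedron $P$, the following are equivalent.*

*(i) For some $n$, $P$ is PL homeomorphic to the solution set of an NCP in $\mathbb R^n$ with a piecewise affine column-sufficient function.*

*(ii) $P$ is collapsible.*

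**PROOF.** Assume (ii), and let $Z\subset[0,1]^n$ be the connected polyhedron given by (B). Take three points of $Z$ and one of the defining conditions. Two of the points satisfy the same alternative of that condition, and then so does the median. Thus $Z$ is median-closed, and Theorem 2 with $\Omega=\mathbb R^n_+$ gives (i).

Assume (i). The solution set is a compact polyhedron, and it is monotone path-connected by Theorem 1. We show, by induction on $n$, that every nonempty set $Z\subset\mathbb R^n$ with these two properties is collapsible. We lift collapses along a coordinate projection, as is done for the cube complexes of lopsided sets in [16].

For $n=1$, $Z$ is a segment or a point. For $n>1$, let $\pi$ delete the last coordinate. The fibers of $\pi$ in $Z$ are segments or points, and $\pi(Z)$ is collapsible by the induction hypothesis.

Triangulate $Z$ and $\pi(Z)$ so that $\pi$ is simplicial. By (A), the triangulation of $\pi(Z)$ has a subdivision $T$ that collapses to a vertex. Intersect the simplices of $Z$ with the sets $\pi^{-1}(\sigma)$, $\sigma\in T$. This divides $Z$ into a complex of convex cells, each of which projects onto a simplex of $T$.

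A cell that projects onto $\sigma$ is either the graph of an affine function on $\sigma$ or a band of dimension $\dim\sigma+1$. The relative interiors of these cells are disjoint convex sets with the same projection, so they are ordered by height. Since the fibers are compact and connected, graphs and bands alternate, beginning and ending with a graph. We call this sequence the stack over $\sigma$.

Suppose that the next collapse in $T$ removes a simplex $\sigma$ and its facet $\sigma'$. At this stage, cells in the stacks over $\sigma$ and $\sigma'$ are faces of no cells outside these two stacks. We remove both stacks in three steps.

1. Collapse the stack over $\sigma$ from the top, one graph and one band at a time, until only its lowest graph $G$ remains.
2. The graph $G$ has exactly one face $G'$ in the stack over $\sigma'$. Collapse that stack onto $G'$, from above and from below.
3. Collapse $G$ through $G'$.

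After all the collapses of $T$ have been lifted, a single fiber remains, and it collapses to a vertex. ∎

**REMARKS.** Every finite tree occurs in Theorem 3, and so does the cone over any compact polyhedron. There is thus no restriction on the local topology. On the other hand, a PL manifold occurs only if it is a ball, since collapsible PL manifolds are balls [11].

Theorem 1 also describes the stationary points of the function minimized in [1],

$$f(x,u,v)=\|F(x)-u+v\|^2+\sum_{i}\varphi(u_i,x_i)^2+\sum_{i}\varphi(v_i,L-x_i)^2,$$

where $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ and $\|\cdot\|$ is the Euclidean norm. Let $F$ be $C^1$ and column-sufficient on $\mathbb R^n$, and let the NCP have a solution with $\|x\|_\infty<L$. The stationary points of $f$ are its zeros [1,2]. By Lemma 2, they are the points $(x,F(x),0)$ with $x\in S(F,\mathbb R^n_+)\cap[0,L]^n$. So they form a contractible set.

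## 3. APPLICATION TO $P_*(\kappa)$-FUNCTIONS

For $\kappa\ge0$, put $K=1+4\kappa$ and $\theta(t)=\max\{t,Kt\}$. Then $F$ is a *$P_*(\kappa)$-function* if

$$\sum_{i=1}^n\theta(p_i(x,y))\ge0,\qquad\text{for all } x,y\in\Omega. \tag{8}$$

This condition was introduced for matrices in [17]; see [18] for the nonlinear class. It implies (2), and for $\kappa=0$ it is monotonicity. In that case a nonempty solution set is convex, and the projection onto it is nonexpansive. The next theorem extends both facts to every $\kappa$. Define

$$\Lambda=\frac{K+1}{2\sqrt K}=\frac{1+2\kappa}{\sqrt{1+4\kappa}},\qquad \rho=\frac{\sqrt K-1}{\sqrt K+1}\le\kappa .$$

**THEOREM 4.** *Assume that $F$ is a $P_*(\kappa)$-function and that $Z=S(F,\Omega)$ is nonempty.*

*(a) There is a retraction of $\mathbb R^n$ onto $Z$ that is $\Lambda$-Lipschitz in the Euclidean norm.*

*(b) Let $c$ be a convex combination of $z^1,\dots,z^m\in Z$, and put $d_i=\max_kz_i^k-\min_kz_i^k$. Then some $z\in Z$ satisfies $|z_i-c_i|\le\rho\,d_i$ for all $i$.*

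**PROOF.** (a) The function $\theta$ is increasing and positively homogeneous. So (3) and (8) give $\sum_i\theta(u_i(h_i-u_i))\ge0$. This means that $\langle Du,u\rangle\le\langle Du,h\rangle$ for a diagonal matrix $D$ with diagonal entries in $\{1,K\}$. Since $D^2+KI=(K+1)D$, we obtain, as in the proof of Kantorovich's inequality,

$$2\sqrt K\,\|Du\|\,\|u\|\le\|Du\|^2+K\|u\|^2=(K+1)\langle Du,u\rangle\le(K+1)\|Du\|\,\|h\| .$$

Thus every map $R_{B,\lambda}$ is $\Lambda$-Lipschitz.

For large $k$, let $R_k$ be this map for $B=\Omega\cap[-k,k]^n$ and $\lambda=1/k$. Each point of $Z$ is fixed by all but finitely many $R_k$. By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to a $\Lambda$-Lipschitz map $R:\mathbb R^n\to\Omega$ that fixes $Z$. For $c\in\mathbb R^n$, $t\in I_i$ and large $k$, the point $x=R_k(c)$ satisfies

$$\big(F_i(x)+(x_i-c_i)/k\big)(t-x_i)\ge0 .$$

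In the limit, this gives $R(c)\in Z$.

(b) Write $c=\sum_k\alpha_kz^k$, with nonnegative weights of sum $1$. Put $a_i=\min_kz^k_i$, $b_i=\max_kz_i^k$ and

$$B=\{x\mid a_i\le x_i\le b_i,\ |x_i-c_i|\le\rho d_i\ \text{ for all } i\}\subset\Omega .$$

Suppose that $B$ misses $Z$. Then so does $B_\varepsilon$ for small $\varepsilon$. Take $v\in S(F,B_\varepsilon)$, and take $w\ne0$ from Lemma 2. By (4) and (8),

$$\sum_i\ \sum_k\alpha_k\,\theta\big(w_i(z_i^k-v_i)\big)\ge0 . \tag{9}$$

We show that the inner sum is negative whenever $w_i\neq0$. By symmetry, let $w_i>0$. Then (5) gives $v_i>\min\{b_i,\,c_i+\rho d_i\}$. If $v_i>b_i$, the claim is clear.

Otherwise $d_i>0$, and we may normalize so that $a_i=0$, $b_i=1$, $w_i=1$ and $c_i+\rho<v_i\le1$. By the convexity of $\theta$, the inner sum is at most

$$Kc_i(1-v_i)-(1-c_i)v_i=\big(1+(K-1)c_i\big)\big(\psi(c_i)-v_i\big),\qquad \psi(\mu)=\frac{K\mu}{1+(K-1)\mu}.$$

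The maximum of $\psi(\mu)-\mu$ on $[0,1]$ is $\rho$, attained at $\mu=1/(\sqrt K+1)$. So $\psi(c_i)<v_i$. This proves the claim and contradicts (9). ∎

### Counterexample

We show that, for each $\kappa>0$, neither $\Lambda$ nor $\rho$ can be replaced in Theorem 4 by a smaller number independent of $n$. Let $\mathbf 1=(1,\dots,1)$, and for $\beta\in\mathbb R$ define

$$g(x)=\sum_{i=1}^n\theta(x_i-\beta),\qquad F(x)=g(x)\,\mathbf 1 .$$

For any $x,y$, we have $g(x)-g(y)=\sum_i\omega_i(x_i-y_i)$ with $1\le\omega_i\le K$. Therefore

$$\sum_i\theta(p_i(x,y))\ge\sum_i\omega_ip_i(x,y)=(g(x)-g(y))^2,$$

and (8) holds. Since $g$ is increasing in every variable, $Z=\Omega\cap\{g=0\}$ whenever the latter set is nonempty. In what follows, $0<m<n$ are integers and $\mu=m/n$.

For (b), take $\Omega=[0,1]^n$ and $\beta=\psi(\mu)$. All zero-one vectors with exactly $m$ ones are solutions. Their barycenter is $\mu\mathbf 1$, and $d_i=1$ for all $i$. Every solution has a coordinate that is at least $\beta$. So the constant in (b) is at least $\psi(\mu)-\mu$, which tends to $\rho$ as $\mu\to1/(\sqrt K+1)$.

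For (a), take $\Omega=\mathbb R^n$ and $\beta=0$. Then $Z$ is the boundary of the convex cone $C=\{g\le0\}$. This cone has interior points, and it contains no line, because $g(x)+g(-x)=(K-1)\|x\|_1$. Hence $C\setminus\{0\}$ is convex, while $Z\setminus\{0\}$ is homeomorphic to $S^{n-2}\times\mathbb R$ and is not contractible. The second set is therefore not a retract of the first.

It follows that any retraction $R$ of $\mathbb R^n$ onto $Z$ has $R(y)=0$ for some $y\in C\setminus\{0\}$. As $R$ fixes $Z$, we have $g(y)<0$.

Among the vectors with $m$ entries equal to $K$ and the others equal to $1$, let $a$ maximize $\langle a,y\rangle$. Comparing with the average of these vectors, we get

$$\langle a,y\rangle\ge(1+(K-1)\mu)\langle\mathbf 1,y\rangle\ge-s\,\|a\|\,\|y\|,\qquad s=\frac{1+(K-1)\mu}{\sqrt{1+(K^2-1)\mu}}<1 .$$

Also $\langle a,x\rangle\le g(x)$ for all $x$, so $\langle a,y\rangle<0$. Let $y'$ be the orthogonal projection of $y$ onto $a^\perp$. Then $g(y')\ge0$, and the angle between $y$ and $y'$ is at most $\arcsin s$. The segment from $y$ to $y'$ thus contains a point $z\in Z\setminus\{0\}$ whose angle $\alpha$ with $y$ lies in $(0,\arcsin s]$.

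Since $Z$ is a cone, we may rescale $z$ so that $z-y$ is orthogonal to $y$. Then

$$\|R(z)-R(y)\|=\|z\|=\frac{\|z-y\|}{\sin\alpha}\ge\frac{\|z-y\|}{s}.$$

Finally, $1/s\to\Lambda$ as $\mu\to1/(K+1)$.

## CONCLUSIONS

The hypothesis that justifies truncating a complementarity problem to a box also controls the shape of its solution set. For continuous column-sufficient functions, monotone paths take the place of the segments of the linear theory, whether or not the solution set is bounded. This property describes the nonempty solution sets completely in the plane. It also leads to their PL classification in the bounded piecewise affine case, when the dimension is free. For fixed $n\ge3$, Theorem 1 gives a necessary condition and Theorem 2 a sufficient one, and we do not claim that either is a characterization. For $P_*(\kappa)$-functions, the departure from convexity is bounded in terms of $\kappa$ alone, with optimal dimension-free constants.
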